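# A Tight Regret Bound for Multi-Agent D-UCB Extremum Seeking With Circular Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the regret of the *dummy upper confidence bound* (D-UCB) algorithm of Du, Qian, Claudel and Sun can be reduced by retuning its exploration bonus. We consider $I$ agents, $N$ points and a horizon $K$ that exceeds a large fixed power of $N$. The sensing disks contain more than one point, and $3I$ disjoint disks cover at most half of the field. We construct a single environment, with nearly orthogonal dynamics fixed in advance, in which D-UCB has expected regret $\Omega(N\sqrt{IK}\log K)$ for every choice of multipliers in $[0,K^{1/100}]$, including randomized and data-dependent choices. The bound extends to all non-negative, non-decreasing, $K^{1/100}$-Lipschitz bonuses of the Kalman standard deviation. A multiplier of order $\sqrt{N\log K}$ attains it, so it is tight in $N$, $I$ and $K$ simultaneously. Over all deterministic non-decreasing multipliers, of any size, the best worst-case regret has the same order. The construction uses one extra point of a sensing disk to make the agents bias their own filter.

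## I. Introduction

In on-line extremum seeking, a team of agents must stay on the highest points of a changing field that it learns from noisy local measurements. Du, Qian, Claudel and Sun [1] address this problem for known linear dynamics. Their D-UCB algorithm runs a Kalman filter and scores each point by its estimate plus $\beta_k$ standard deviations. The scores are marginal, so planning reduces to selecting the $I$ largest. With $\beta_k$ of order $N^2\sqrt{\log k}$, they prove a regret of $\mathcal O(\sqrt K\log K)$. We ask how much of this bound a better bonus can remove.

The rate comes from the standard analysis of linear bandits [2], in which the confidence radius and the sum of confidence widths each contribute a factor $\sqrt{\log K}$. For several simultaneous choices, the C²UCB algorithm [3] has regret of order $N\sqrt{IK}$ up to logarithms [4]. The matching lower bound in [4] uses exponentially many arms and has no logarithm. With $N$ arms in dimension $N$ and one choice per step, the minimax regret is $\sqrt{NK\log N\log K}$ up to iterated logarithms [5].

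Results on particular tunings leave the question open as well. Ben Yahmed et al. [6] show that on curved action sets LinUCB does avoid one factor $\sqrt{\log K}$, up to iterated logarithms, and that a sufficiently small radius fails on a polygon. The suboptimality of optimism shown in [7] concerns instance-dependent regret. We know of no earlier lower bound of order $\sqrt K\log K$ that holds across the tunings of a UCB rule.

The work closest to ours is on adaptive regression. Following the example of Lai and Wei [8], Lattimore [9] proves in continuous time that the radius of [2] cannot be improved. Chen et al. [10] give related discrete-time lower bounds. In these works, an experimenter chooses covariates in response to the noise. The model of [1] has no such experimenter, because the dynamics are fixed in advance and only the algorithm adapts.

We show that circular sensing lets a fixed environment make the algorithm play the experimenter's role. Under Assumption 2 below, and for $K\ge N^{C_0}$, the filter can be led to underestimate the best points by order $\sqrt{N\log K}$ standard deviations. Inferior points then have both a larger estimate and a larger variance, so a non-decreasing bonus cannot correct the choice. This gives the lower bound $N\sqrt{IK}\log K$ for all non-negative, non-decreasing bonuses of slope at most $K^{1/100}$.

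Three ingredients have precedents. Inflating the least-squares error by an adaptive design is the idea of [8]–[10]. Hamidi and Bayati [11] add up the biases of many small blocks to defeat Thompson sampling. Geometrically growing features are used in [5] to keep a variance large. Our contribution is to force such a design on a whole class of rules with non-adaptive dynamics, and to turn the resulting bias into a tight regret bound.

Section II specifies the model, and Section III states the results. Section IV constructs the environments. Section V concludes, and the proofs are in the Appendix.

## II. Problem Statement

### A. Multi-Agent Extremum Seeking

Let $\mathcal S$ be a set of $N$ points in a Euclidean space, and let $\phi_k\in\mathbb R_+^N$ be the field at step $k=0,\dots,K$. At each step, each of the $I$ agents may move to any point. We write $P_k$ for the set of *occupied* points and call the others *vacant*. With $F_k(P)=\sum_{s\in P}\phi_k(s)$, the regret is
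$$R_K=\sum_{k=1}^K\Big(\max_{|P|\le I}F_k(P)-F_k(P_k)\Big).$$
A *rule* chooses the positions from past measurements and independent randomness. It may know $K$ and the entire dynamics.

### B. Dynamics and Measurements

The field obeys $\phi_k=A_k\phi_{k-1}$. Write $A[k:t]=A_k\cdots A_t$. An environment is *admissible* if it satisfies the following normalized form of the conditions of [1].

**Assumption 1.** The vector $\phi_0$ and the matrices $A_k$ are deterministic, $\|\phi_0\|\le1$, and all $\phi_k$ are non-negative. For $1\le t\le k\le K$, the maximizing set of $F_k$ is unique and
$$\tfrac12\mathbf I\preceq A[k:t]^\top A[k:t]\preceq2\mathbf I .$$

We use the circular sensing model of [1, Remark 2]. Let $\mathcal C(s)$ be the *disk* of points within distance $r$ of $s$. For each $s'\in\mathcal C(s)$, an agent at $s$ measures $\phi_k(s')$ with independent $\mathcal N(0,1)$ noise.

**Assumption 2.** There are points $s_1,\dots,s_{3I}$ whose disks are pairwise disjoint and together contain at most $N/2$ points. Moreover, $|\mathcal C(s_1)|\ge2$.

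**Remark 1.** Assumption 2 holds on a square unit lattice whenever $r\ge1$ and $N\ge108Ir^2$, as one sees by tiling with squares of side $2\lfloor r\rfloor+1$. It also holds for the geometry simulated in [1], a $50\times50$ lattice with $r=I=3$. It excludes point-wise sensing, and it implies $N\ge6I+2\ge8$.

## III. Limits of the D-UCB Framework

### A. Kalman Filter

As in the analysis of [1], all agents share the exact Kalman mean $\widehat\phi_k$ and covariance $\Sigma_k$. We initialize $\widehat\phi_0=0$ and $\Sigma_0=\mathbf I$, and put $\sigma_k(s)=\Sigma_k(s,s)^{1/2}$.

Let $B_0=\mathbf I$ and $B_k=A[k:1]$, and let $x_k(s)$ be row $s$ of $B_k$. A measurement of $s$ at step $k$ equals $\langle x,\phi_0\rangle+\xi$, where $x=x_k(s)$ and $\xi$ is the noise. Summing over all measurements before step $k$, define
$$V_k=\mathbf I+\sum xx^\top,\qquad h_k=V_k^{-1}\Big(\sum x\xi-\phi_0\Big).\tag{1}$$
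With $\|x\|_M^2=x^\top Mx$, the least-squares form of the filter [1, Lemma 2] reads
$$\widehat\phi_k(s)-\phi_k(s)=\langle x_k(s),h_k\rangle,\qquad\sigma_k(s)=\|x_k(s)\|_{V_k^{-1}}.\tag{2}$$

D-UCB chooses positions that maximize $\sum_{s\in P_k}\big(\widehat\phi_k(s)+\beta_k\sigma_k(s)\big)$. The following benchmark comes from the standard arguments of [2]–[4]. Throughout, $C_0$ is a sufficiently large absolute constant, and
$$\rho=3\sqrt{N\log K}.$$

**Proposition 1.** *Let Assumptions 1 and 2 hold and $K\ge N^{C_0}$. For every rule, the event*
$$\mathcal E=\{\|h_k\|_{V_k}\le\rho\text{ for all }k\le K\}$$
*has probability at least $1-1/K$. On $\mathcal E$, we have $|\widehat\phi_k(s)-\phi_k(s)|\le\rho\,\sigma_k(s)$ for all $s$ and $k\le K$. If the rule is D-UCB with $\rho\le\beta_k\le\bar\beta$ for $\sqrt K\le k\le K$, then on $\mathcal E$,*
$$R_K\le7\bar\beta\sqrt{NIK\log K}.$$

*Proof:* See Appendix A. ∎

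### B. The Regret of Optimistic Rules

Our lower bound uses only one property of D-UCB: it gives up estimated value only in return for more uncertainty, and at a bounded rate.

**Definition 1.** A rule is *$\Lambda$-optimistic* at step $k$ if the following holds. Whenever a point $s$ with $\widehat\phi_k(s)>0$ is vacant, the agents are at distinct points and every occupied $s'$ satisfies
$$\widehat\phi_k(s)-\widehat\phi_k(s')\le\Lambda\max\{\sigma_k(s')-\sigma_k(s),0\}.\tag{3}$$

**Remark 2.** Suppose a rule maximizes $\sum_{s\in P_k}\big(\widehat\phi_k(s)+\psi_k(\sigma_k(s))\big)$, where $\psi_k$ is non-negative, non-decreasing and $\Lambda$-Lipschitz. Then it is $\Lambda$-optimistic, since otherwise moving one agent to $s$ would increase the sum. The function $\psi_k$ may be random and may depend on the history, and even on $\phi_0$. This covers D-UCB with any $\beta_k\in[0,\Lambda]$. It also covers the bonus $\min\{c_1\sigma^2,c_2\sigma\}$ of [12] when $c_2\le\Lambda/2$.

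Put
$$d=\lfloor N/8\rfloor,\qquad p_N=\frac d{d+12}-\frac1{50}.$$
Then $p_N\ge1/20$ for $N\ge8$, and $p_N\ge0.9$ for $N\ge1104$.

**Theorem 1.** *Let Assumption 2 hold and $K\ge N^{C_0}$. There is an admissible environment in which every rule that is $K^{1/100}$-optimistic at the steps $k\le K/2$ satisfies, with probability at least $p_N$,*
$$R_K\ge c\,N\sqrt{IK}\log K.\tag{4}$$
*On the same event, there are at least $K/6$ steps at which each of the $I$ best points $s$ satisfies*
$$\widehat\phi_k(s)+c\sqrt{N\log K}\,\sigma_k(s)<\phi_k(s).\tag{5}$$
*Here $c>0$ is an absolute constant.*

*Proof:* See Appendix B. ∎

By (5), the multiplier $\rho$ in Proposition 1 has the smallest possible order, even for data collected by D-UCB itself. The next theorem gives the cost of departing from this order in either direction.

**Theorem 2.** *Let Assumption 2 hold.*

*(i) Fix $0<\gamma\le1/50$, and let $K\ge N^{C(\gamma)}$ with $C(\gamma)$ sufficiently large. There is an admissible environment in which every rule that is $10^{-4}\sqrt{\gamma N\log K}$-optimistic at all steps has $R_K\ge K^{1-9\gamma}$ with probability at least $p_N$.*

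*(ii) Let $K\ge N^{C_0}$ and $\sqrt{N\log K}\le b\le K^{1/100}$. There is an admissible environment in which D-UCB with $\beta_k\ge b$ for all $k\ge K/2$ has $R_K\ge\frac b{48}\sqrt{NIK\log K}$ with probability at least $1-1/K$.*

*Proof:* See Appendix C. ∎

**Corollary 1.** *Under Assumption 2 and for $K\ge N^{C_0}$,*
$$\inf_{\text{rule}}\ \sup_{\text{admissible environment}}\mathbb E R_K=\Theta\big(N\sqrt{IK}\log K\big)$$
*with absolute constants. The infimum may be taken over all $K^{1/100}$-optimistic rules, or over D-UCB with all deterministic non-decreasing sequences $\beta_k\ge0$.*

*Proof:* For the upper bound, take $\beta_k=\rho$ in Proposition 1. Each step costs at most $\sqrt{2I}$, so the complement of $\mathcal E$ adds at most $\sqrt{2I}$ to the expectation. Theorem 1 gives the lower bound, except for sequences that exceed $K^{1/100}$ at some $k\le K/2$. For those, apply Theorem 2(ii) with $b=\rho$. ∎

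**Remark 3.** At a fixed confidence level, the smallest multiplier allowed in [1, Proposition 1] is $\Theta(N^2\sqrt{\log K})$ and exceeds $\rho$ for $\sqrt K\le k\le K$. By Proposition 1 and Theorem 2(ii), its worst-case regret in our setting is $\Theta(N^{5/2}\sqrt{IK}\log K)$. The best retuning therefore gains a factor of order $N^{3/2}$, and nothing in $K$.

**Remark 4.** Theorem 1 does not apply to all algorithms. For $I=1$, one may discard the neighboring measurements and run the layered algorithm of [5]. By [5, Theorem 1], its expected regret is at most $\sqrt{NK\log N\log K}$ times a polynomial in $\log\log(NK)$. For one agent, the rules of Theorem 1 thus lose a factor $\sqrt{N\log K/\log N}$, up to iterated logarithms.

## IV. Construction

Fix $\gamma\in(0,1/50]$. We take $\gamma=1/50$ except in Theorem 2(i). Set
$$\tau=\lceil K^\gamma\rceil,\qquad n=\tau^{12},\qquad\epsilon=\tau^{-9},\qquad a=(3I)^{-1/2}.$$

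Call $s_1,\dots,s_{3I}$ the *stations*, and split them into three *groups* of size $I$. Fix a *probe* $s_0\in\mathcal C(s_1)\setminus\{s_1\}$. Choose $3d+1\le N/2$ points outside the stations' disks, and denote their coordinate vectors by $f$ and $u_j,v_j,w_j$ for $1\le j\le d$. With $e_s$ the coordinate vector of $s$, put
$$\phi_0=a\sum_{i=1}^{3I}e_{s_i},\qquad\mathcal U=\operatorname{span}\{f,u_j,v_j:j\le d\},\qquad z=\frac1{\sqrt d}\sum_{j=1}^dv_j.$$

We specify $B_k$ and let $A_k=B_kB_{k-1}^{-1}$. Outside Stage 1 below,
$$B_k=O_k+\sum_{i=1}^{3I}e_{s_i}\Big(\frac{o_i}ae_{s_i}+q_i\Big)^\top.\tag{6}$$
The *offset* $o_i$ satisfies $|o_i|\le1/\tau$. The *tag* $q_i$ lies in the span of $f,u_j,v_j,w_j$, has norm at most $1/\tau$, and is zero unless specified.

By default, $O_k=\mathbf I$. To *load the probe* with a unit vector $x\in\mathcal U$, we take the reflection $O_k=\mathbf I-(e_{s_0}-x)(e_{s_0}-x)^\top$. This makes $x_k(s_0)=x$ and changes no other row within the stations' disks. In both cases, the field equals $a+o_i$ at $s_i$ and zero elsewhere.

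A station is *raised* if $o_i=1/\tau$ and *lowered* if $o_i=-1/\tau$. We use two basic kinds of step.

- In a *plain step*, one group is raised and the other two are lowered.
- In a *contest*, some of $s_1,s_2,s_3$ are *contenders*, with $|o_i|\le\tau^{-2}$. The $I-1$ stations $s_4,\dots,s_{I+2}$ are raised, and the remaining stations are lowered.

A contender *bids* $(o,p)$ if its offset is $\tau^{-11}o$ and its tag is $\tau^{-7}f+\tau^{-11}p$. The shared component $\tau^{-7}f$ makes the bidders' variances almost equal, which prevents the bonus from deciding the contest.

The preparation has five stages.

**Stage 1 (Coarse learning).** Use the $\tau^4$ orthogonal matrices of Lemma 1 in the Appendix.

**Stage 2 (Calibration).** Raise each group in turn for $\lfloor K/12\rfloor$ plain steps.

**Stage 3 (Seeding).** For each of the vectors $f,u_j,v_j$, load the probe with it for $n$ contests. The only contender is $s_1$, with offset zero.

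**Stage 4 (Amplification).** For each $j$, perform $n\tau$ *sweeps*. A sweep consists of $\tau^4$ contests, one for each direction
$$x=\cos(\pi l/\tau^4)\,u_j+\sin(\pi l/\tau^4)\,v_j,\qquad1\le l\le\tau^4.$$
The probe is loaded with $x$. Stations $s_1,s_2,s_3$ bid $(\epsilon,0)$, $(0,x)$ and $(0,-x)$, respectively.

**Stage 5 (Sign selection).** For each $j$, load the probe with $v_j$ for $n\tau^6$ contests. Station $s_1$ bids $(0,v_j)$, and $s_2$ bids $(\epsilon,0)$.

In Stage 4, the probe is measured only when $x$ is almost orthogonal to the current error. Such measurements reduce the variance without pulling the error toward zero. Stage 5 removes the positive errors, so that the negative ones add up along $z$.

The regret is incurred in a *ladder* with gap $\Delta$. Put
$$\nu=\sqrt{\frac{d\log K}{IK}},\qquad L=\Big\lfloor\frac K{5d}\Big\rfloor,\qquad D_t=K^{0.7}(1+I\nu^2)^t.$$
For each $j$ in turn, the ladder has steps $t=0,\dots,L-1$. Group 1 has offset zero. Groups 2 and 3, the *decoys*, have offset $-\Delta$ and tags $+\nu\sqrt{D_t}\,w_j$ and $-\nu\sqrt{D_t}\,w_j$, respectively. The ladder lasts $dL\in[K/6,K/5]$ steps, and $D_t\le K^{0.9}$ throughout.

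The environment of Theorem 1 consists of Stages 1–5, a ladder, and plain steps thereafter. In its ladder, every station of group 1 has tag $\kappa z$, and
$$\kappa=\frac{\nu\sqrt{n\log\tau}}{44},\qquad\Delta=\frac{\nu\sqrt{d\log\tau}}{2000}.\tag{7}$$

## V. Conclusion

Under Assumption 2 and for $K\ge N^{C_0}$, the best non-decreasing tuning of D-UCB has worst-case regret $\Theta(N\sqrt{IK}\log K)$. No $K^{1/100}$-optimistic rule based on the Kalman filter has a smaller order.

These results concern orders of growth. Our constant $C_0$ is far too large for numerical experiments, and the hard dynamics depend on the horizon and are not a diffusion model. The lower bounds do not cover point-wise sensing, time-invariant dynamics, posterior sampling, or general bonuses of slope above $K^{1/100}$.

## VI. Appendix

The notation $\widetilde O(\cdot)$ hides a fixed polynomial in $N$ and $\log K$. Since $K$ exceeds a sufficiently large power of $N\ge8$, a term $\widetilde O(\tau^{-\eta})$ with fixed $\eta>0$ is as small as needed. We also use
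$$K^{-1/2}\le\tau^{-21},\qquad d\ge N/16\ge I/3,\qquad\nu\sqrt K\ge\sqrt{(\log K)/3}.\tag{8}$$

We need two concentration facts. In both, $\xi_t$ is conditionally $\mathcal N(0,1)$ and the coefficients are predictable.

First, by [2, Theorem 1], with probability at least $1-\delta$ and for all $t$,
$$\Big\|\sum_{i\le t}x_i\xi_i\Big\|_{V^{-1}}^2\le\log\det V+2\log\frac1\delta,\qquad V=\mathbf I+\sum_{i\le t}x_ix_i^\top.\tag{9}$$

Second, let $M_t=\sum_{i\le t}\chi_i\xi_i$ be a scalar martingale, with $\langle M\rangle_t=\sum_{i\le t}\chi_i^2$. With probability at least $1-O(\log K)e^{-\lambda/4}$,
$$M_t^2\le\lambda(1+\langle M\rangle_t)\quad\text{whenever }\langle M\rangle_t\le K.\tag{10}$$
Indeed, a violation with $2^i\le1+\langle M\rangle_t<2^{i+1}$ requires $M_t^2>\lambda2^i$ and $\langle M\rangle_t<2^{i+1}$. The exponential maximal inequality bounds its probability by $2e^{-\lambda/4}$, and there are $O(\log K)$ values of $i$.

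### A. Proof of Proposition 1

There are at most $IN$ measurements per step, each with $\|x\|^2\le2$. Hence
$$\det V_{K+1}\le\big(1+2I(K+1)\big)^N\le K^{2N}.$$
Applying (9) with $\delta=1/K$ gives $\|h_k\|_{V_k}\le2\sqrt{N\log K}+1\le\rho$. The coordinate-wise bound follows from (2) and the Cauchy–Schwarz inequality.

Each step costs at most $\sqrt I\|\phi_k\|\le\sqrt{2I}$, so the steps $k<\sqrt K$ cost at most $\sqrt{2IK}$ in total. Let $\omega_k=\sum_{s\in P_k}\sigma_k(s)^2\le2I$. On $\mathcal E$ and for $k\ge\sqrt K$, each D-UCB index lies between $\phi_k(s)$ and $\phi_k(s)+2\bar\beta\sigma_k(s)$. Step $k$ therefore costs at most $2\bar\beta\sqrt{I\omega_k}$.

Since $\det V_{k+1}\ge(1+\omega_k)\det V_k$, we have $\sum_k\min\{1,\omega_k\}\le2\log\det V_{K+1}\le4N\log K$. Separating the steps with $\omega_k>1$ gives
$$\sum_k\sqrt{\omega_k}\le2\sqrt{NK\log K}+4N\sqrt{2I}\log K\le3\sqrt{NK\log K}.$$
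The regret bound follows. ∎

### B. Proof of Theorem 1

We first supply the matrices of Stage 1.

**Lemma 1.** *There are $T=\tau^4$ orthogonal matrices $B_k$ such that each $B_k\phi_0$ has distinct positive entries, and every choice of one row $x_k$ from each matrix satisfies $\sum_kx_kx_k^\top\succeq\frac T{128N^3}\mathbf I$.*

*Proof:* Draw the matrices independently from the Haar measure, and put $\eta=N^{-3/2}/4$. Fix a unit vector $y$. A row $x$ is uniform on the sphere, so $\mathbb P(|\langle x,y\rangle|\le\eta)\le\eta\sqrt N$. Thus a matrix has such a row with probability at most $1/4$. By Hoeffding's inequality, at least $T/2$ matrices have no such row, except with probability $e^{-T/8}$.

The sphere has an $(\eta/2)$-net of size at most $(1+4/\eta)^N<e^{T/8}$, so some realization works for the whole net. For that realization, every unit $y$ satisfies $\sum_k\langle x_k,y\rangle^2\ge(T/2)(\eta/2)^2=T/(128N^3)$. The entries of $B_k\phi_0$ almost surely have distinct non-zero absolute values. Changing the signs of rows makes them positive. ∎

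All offsets and tags in Section IV respect their stated bounds, since $\nu\sqrt{D_t}=\widetilde O(K^{-0.05})$ and $\kappa,\Delta=\widetilde O(\tau^6K^{-1/2})$. In (6), $\|B_k-O_k\|\le2\sqrt{3I}/\tau$. Hence the singular values of $A[k:t]=B_kB_{t-1}^{-1}$ are $1+O(\sqrt I/\tau)$. The offsets make every maximizing set unique, so the environment is admissible. Stages 1 and 3–5 take $\widetilde O(\tau^{18})$ steps, so the ladder ends before step $K/2$.

In Lemmas 2 and 4–6, the rule is $\Lambda$-optimistic with $\Lambda\le\sqrt\tau$ at all steps under consideration.

**Lemma 2.** *On $\mathcal E$ and after Stage 1, the agents occupy $I$ distinct stations, and (3) holds for every vacant station $s$. In a plain step, they occupy the raised group. In a contest, they occupy the raised stations and exactly one contender.*

*Proof:* By Lemma 1, $\sigma_k(s)=\widetilde O(\tau^{-2})$ for all $s$. Therefore
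$$|\widehat\phi_k(s)-\phi_k(s)|+\Lambda\sigma_k(s)=\widetilde O(\tau^{-3/2})\le\frac1{8\tau}.$$
All stations have positive estimates and some station is vacant, so Definition 1 applies. By (3), no vacant station exceeds an occupied point in true value by $1/(2\tau)$ or more. The claims now follow from the offsets. ∎

**Lemma 3.** *For any rule, suppose that $\mathcal E$ holds and that each station was measured while raised at least $K/16$ times in Stage 2. Then at all later steps,*
$$\big|\widehat\phi_k(s_i)-a-o_i-\langle q_i,h_k\rangle\big|\le\frac{5\rho}{\sqrt K},\qquad\big|\sigma_k(s_i)-\|q_i\|_{V_k^{-1}}\big|\le\frac5{\sqrt K}.\tag{11}$$

*Proof:* We have $V_k\succeq(K/16)e_{s_i}e_{s_i}^\top$, so $\|e_{s_i}\|_{V_k^{-1}}\le4/\sqrt K$. Now use (2), with $x_k(s_i)=(1+o_i/a)e_{s_i}+q_i$ and $|1+o_i/a|\le5/4$. ∎

By Lemma 2, the hypothesis of Lemma 3 holds on $\mathcal E$ for the rules considered here.

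We next isolate the measurements of the loaded probe. Call a contest of Stage 4 or 5 *accepted* if $s_1$ is occupied. At every step of Stage 3 and every accepted contest, *record* the pair $(x,\xi)$. Here $x$ is the load, and $\xi$ is the probe noise of the first agent at $s_1$. If $s_1$ is vacant in Stage 3, we use an auxiliary independent $\mathcal N(0,1)$ variable instead. The records are thus defined on every sample path. On $\mathcal E$, they are all actual measurements.

After Stage 3, define on $\mathcal U$, by sums over the records so far,
$$G=\sum xx^\top,\qquad\bar h=G^{-1}\sum x\xi.$$
The operator $G$ is at least $n$ times the identity. It is block diagonal, with the block $n$ for $f$ and one block for each plane $\operatorname{span}\{u_j,v_j\}$.

Let $\Pi$ be the orthogonal projection onto $\mathcal U$. Write $\sum'$ for sums over the unrecorded measurements so far, and put $\ell=1+\sum'\|\Pi x\|^2$. Applying (9) to their vectors $\Pi x$ shows that the event
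$$\mathcal E'=\Big\{\Big\|{\sum}'\Pi x\,\xi\Big\|\le\rho\sqrt\ell\text{ at all steps}\Big\}$$
has probability at least $1-1/K$.

**Lemma 4.** *On $\mathcal E\cap\mathcal E'$, the following bounds hold from the end of Stage 3, for as long as no measurement after Stage 5 has had $\Pi x\ne0$:*
$$\|\Pi h_k-\bar h\|=\widetilde O(\tau^{-10}),\qquad\|\bar h\|=\widetilde O(\tau^{-6}),\tag{12}$$
$$\big(1-\widetilde O(\tau^{-8})\big)\|q\|_{G^{-1}}\le\|q\|_{V_k^{-1}}\le\|q\|_{G^{-1}}\qquad(q\in\mathcal U).\tag{13}$$

*Proof:* Step 0 and Stage 1 contribute $\widetilde O(\tau^4)$ to $\ell$. By Lemma 2 and the disjointness of the disks, the only other contributions come from the occupied contender in Stages 4 and 5. There are at most $2dn\tau^6$ of these, each at most $4\tau^{-14}$. Hence $\ell=\widetilde O(\tau^4)$.

Project the identity $V_kh_k=\sum x\xi-\phi_0$ onto $\mathcal U$. Since $\Pi\phi_0=0$,
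$$G(\Pi h_k-\bar h)={\sum}'\Pi x\,\xi-\Big(\Pi h_k+{\sum}'\Pi x\,\langle x,h_k\rangle\Big).$$
By Cauchy–Schwarz, the term in parentheses has norm at most $\sqrt\ell\,\|h_k\|_{V_k}$. Thus $\|\Pi h_k-\bar h\|\le2\rho\sqrt\ell/n$. Also, $n\|\Pi h_k\|^2\le\|h_k\|_{V_k}^2\le\rho^2$. This proves (12).

For (13), use $\|q\|_{V_k^{-1}}^2=\sup_y\big(2\langle q,y\rangle-\|y\|_{V_k}^2\big)$. The upper bound follows from $\|y\|_{V_k}^2\ge\|\Pi y\|_G^2$. The lower bound follows by restricting to $y\in\mathcal U$, where $\|y\|_{V_k}^2\le(1+\ell/n)\|y\|_G^2$. ∎

Define the *score* of a bid $(o,p)$ as $o+\langle p,\bar h\rangle$.

**Lemma 5.** *On $\mathcal E\cap\mathcal E'$, in every contest of Stages 4 and 5, the score of the occupied contender is within $\epsilon/4$ of the largest score.*

*Proof:* By (8), (11) and (12), a bidder's estimate is
$$a+\tau^{-7}\langle f,h_k\rangle+\tau^{-11}\big(o+\langle p,\bar h\rangle\big)+\widetilde O(\tau^{-21}).$$
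By the block structure of $G$, its tag satisfies
$$\|q\|_{G^{-1}}^2=\tau^{-14}/n+\tau^{-22}\|p\|_{G^{-1}}^2\in\big[\tau^{-26},\ \tau^{-26}(1+\tau^{-8})\big].$$
By (11) and (13), every bidder therefore has standard deviation $\tau^{-13}+\widetilde O(\tau^{-21})$. Inequality (3) bounds the score deficit by $\widetilde O\big((1+\Lambda)\tau^{-10}\big)\le\epsilon/4$. ∎

The next lemma is the main step.

**Lemma 6.** *With probability at least $p_N$, the event $\mathcal E$ holds and*
$$\langle z,h_k\rangle\le-\frac1{20}\sqrt{\frac dn},\qquad\|z\|_{V_k^{-1}}\le\frac{22}{\sqrt{n\log\tau}}\tag{14}$$
*from the end of Stage 5, for as long as no later measurement has had $\Pi x\ne0$.*

*Proof:* We argue on $\mathcal E\cap\mathcal E'$. All probability estimates concern the records and are unconditional. We use (10) with $\lambda=10^{-7}\log\tau$ for three martingales per plane. These $3d$ applications have total failure probability $\widetilde O(\tau^{-10^{-7}/4})$.

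*Step 1: Accepted directions.* Fix $j$, and restrict $G$ and $\bar h$ to the $j$-th plane. In a contest of Stage 4, put $g=\langle x,\bar h\rangle$. The scores are $\epsilon$, $g$ and $-g$. By Lemma 5, the contest is accepted if $|g|\le\epsilon/2$, and acceptance implies $|g|\le2\epsilon$.

If a sweep had no acceptance, $\bar h$ would be constant during it. By (12), one of its directions would have $|g|\le\pi\tau^{-4}\|\bar h\|\le\epsilon/2$, a contradiction. So the number of acceptances lies between $n\tau$ and $n\tau^5$. Indexing them by $t$, we obtain
$$\sum_tg_t^2\le4\epsilon^2n\tau^5=4/\tau.\tag{15}$$

*Step 2: Growth of the normalized error.* Let $Q=\|\bar h\|_G^2$, and let $\alpha_t=\|x_t\|_{G^{-1}}^2$ just before the $t$-th acceptance. By the Sherman–Morrison formula, that acceptance changes $Q$ by
$$\frac{\alpha_t\xi_t^2+2g_t\xi_t-g_t^2}{1+\alpha_t}.\tag{16}$$
Just before it, the largest eigenvalue of $G$ is at most $n+t-1$. Hence $\alpha_t/(1+\alpha_t)\ge1/(n+t)$.

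Acceptance is decided before the noise is drawn. The accepted noises, padded with independent normals if necessary, are therefore i.i.d. $\mathcal N(0,1)$. The sum $\sum_{t\le n\tau}\xi_t^2/(n+t)$ has mean at least $\log\tau$ and variance at most $2/n$. It is thus at least $\log\tau-1$, except with probability $2/n$.

By (10) and (15), $|\sum_tg_t\xi_t/(1+\alpha_t)|\le\sqrt{2\lambda}$. Summing (16) shows that at the end of Stage 4,
$$Q\ge\log\tau-2-2\sqrt{2\lambda}.$$

At that time, put $y_j=\langle v_j,\bar h\rangle$ and $J_j=1/(v_j^\top G^{-1}v_j)$. Note that $n\le J_j\le2n\tau^5$. Completing the square gives
$$Q=J_jy_j^2+\frac{(u_j^\top G\bar h)^2}{u_j^\top Gu_j}.$$
The martingale $u_j^\top G\bar h=\sum\langle u_j,x\rangle\xi$ has variance process $u_j^\top Gu_j$. By (10), the last fraction is at most $2\lambda$. Consequently,
$$J_jy_j^2\ge\tfrac12\log\tau.\tag{17}$$

*Step 3: Size and sign of the errors.* The $t$-th acceptance changes $\langle v_j,\bar h\rangle$ by $\chi_t(\xi_t-g_t)$, where $\chi_t=v_j^\top G^{-1}x_t/(1+\alpha_t)$. It decreases $v_j^\top G^{-1}v_j$ by $(1+\alpha_t)\chi_t^2$. Hence $\sum_t\chi_t^2\le1/n$ on every sample path.

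Let $\zeta_j$ be the value of $\sqrt n\langle v_j,\bar h\rangle$ at the end of Stage 3, and put $m_j=\sqrt n\sum_t\chi_t\xi_t$. By (15) and Cauchy–Schwarz,
$$|\sqrt n\,y_j-\zeta_j-m_j|\le2\tau^{-1/2}.\tag{18}$$
The $\zeta_j$ are i.i.d. $\mathcal N(0,1)$. Given the history through Stage 3, the $m_j$ are centered and uncorrelated, with variances at most one.

It follows that $W=-\sum_j(\zeta_j+m_j)\mathbf 1\{\zeta_j<0\}$ has mean $d/\sqrt{2\pi}$ and variance at most $d$. Cantelli's and Markov's inequalities give
$$\mathbb P\Big(W<\frac d{10}\Big)\le\frac{12}{d+12},\qquad\mathbb P\Big(\sum_j(\zeta_j+m_j)^2>200d\Big)\le\frac1{100}.$$
Outside these two events, (18) yields
$$\sum_j\min\{y_j,0\}\le-\frac{0.09\,d}{\sqrt n},\qquad\sum_jy_j^2\le\frac{225\,d}n,\qquad\sum_j|y_j|\le\frac{15\,d}{\sqrt n}.\tag{19}$$

*Step 4: Removing the positive errors.* By Lemma 5, a contest of Stage 5 is accepted if $\langle v_j,\bar h\rangle\ge2\epsilon$, and is not accepted if $\langle v_j,\bar h\rangle\le0$. After $t$ acceptances with total noise $M_t$,
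$$\langle v_j,\bar h\rangle=\frac{J_jy_j+M_t}{J_j+t},\qquad v_j^\top G^{-1}v_j=\frac1{J_j+t}.$$
By (10) and (17), for all $t'\le t$,
$$\frac{|M_{t'}|}{J_j+t}\le\sqrt{\lambda/J_j}\le10^{-3}|y_j|.$$

Let $y_j'$ be the value of $\langle v_j,\bar h\rangle$ at the end of Stage 5. There are three cases.

- If $y_j\le0$, no contest is accepted, and $y_j'=y_j$.
- If $y_j>0$ and all $n\tau^6$ contests are accepted, then $y_j'\le(2/\tau+10^{-3})y_j$.
- If $y_j>0$ and a contest is not accepted after $t'$ acceptances, then $J_jy_j+M_{t'}<2\epsilon(J_j+t')$. Hence $y_j'\le2\epsilon+0.002\,y_j$.

In every case, $y_j'\le\min\{y_j,0\}+2\epsilon+0.002|y_j|$. By (19) and (12),
$$\langle z,h_k\rangle\le-0.06\sqrt{d/n}+2\epsilon\sqrt d+\widetilde O(\tau^{-10})\le-0.05\sqrt{d/n}.$$
By (13), (17) and (19),
$$\|z\|_{V_k^{-1}}^2\le\frac1d\sum_j\frac1{J_j}\le\frac{450}{n\log\tau}.$$
This proves (14).

Apart from the two events of Step 3, all excluded events, including the complements of $\mathcal E$ and $\mathcal E'$, have total probability at most $1/100$. The success probability is therefore at least $p_N$. ∎

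It remains to show that the decoys stay uncertain while they are being measured.

**Lemma 7.** *Suppose that the measurements other than those of decoys in the ladder have contributed at most $K^{0.7}-1$ to each $w_j^\top V_kw_j$. If $k$ is a ladder step, then one of the two decoy groups has a tag $q$ with $\langle q,h_k\rangle\ge0$ and $\|q\|_{V_k^{-1}}\ge\nu$.*

*Proof:* No disk contains two stations, since its center would then lie in both of their disks. So at most $I$ decoy measurements occur per step. At step $t$ for $w_j$,
$$w_j^\top V_kw_j\le K^{0.7}+\sum_{t'<t}I\nu^2D_{t'}=D_t.$$
Since $w_j^\top V_k^{-1}w_j\ge1/(w_j^\top V_kw_j)$, both tags have $V_k^{-1}$-norm at least $\nu$. The tags are opposite, so one has a non-negative inner product with $h_k$. ∎

We can now prove the theorem. With $\gamma=1/50$, we have $K^{1/100}\le\sqrt\tau$. Work on the event of Lemma 6. By Lemma 2, the contributions excluded in Lemma 7 come only from step 0 and Stage 1. They total $\widetilde O(\tau^4)$, so that lemma applies.

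We show by induction that group 1 is never occupied during the ladder. Suppose this is true before step $k$. The agents have stayed at stations, whose disks are disjoint, so no tag $\kappa z$ has been measured. Thus (14) holds, and (7) gives
$$\langle\kappa z,h_k\rangle\le-2\Delta,\qquad\|\kappa z\|_{V_k^{-1}}\le\nu/2.$$

Let $s'$ be in group 1, and let $s$ be in the decoy group supplied by Lemma 7. By (11),
$$\widehat\phi_k(s)-\widehat\phi_k(s')\ge\Delta-\frac{10\rho}{\sqrt K}>0,\qquad\sigma_k(s)-\sigma_k(s')\ge\frac\nu2-\frac{10}{\sqrt K}>0.$$
Both strict inequalities hold for large $K$ by (8), because $\sqrt{d\log\tau}\ge\rho/85$. If $s'$ were occupied, one of these $I$ decoys would be vacant, contradicting (3). This completes the induction.

Each ladder step therefore costs $I\Delta$, and
$$R_K\ge\frac{KI\Delta}6=\frac{d\sqrt{IK\log K\log\tau}}{12000}\ge10^{-7}N\sqrt{IK}\log K.$$
At each such step, (11) also gives $\phi_k(s')-\widehat\phi_k(s')\ge\Delta$ and $\sigma_k(s')\le\nu$ for every $s'$ in group 1. Since $\Delta/\nu>10^{-5}\sqrt{N\log K}$, both (4) and (5) hold with $c=10^{-7}$. ∎

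### C. Proof of Theorem 2

Both environments below are admissible, by the argument following Lemma 1.

*Part (i).* Run Stages 1–5 with the given $\gamma$. At least $K/2$ steps remain. Make each of them a contest between $s_1$ and $s_2$, with the probe unloaded. Station $s_1$ has offset $-\tau^{-8}$ and no tag. Station $s_2$ has offset zero and tag $z/\tau$.

Here $\Lambda=10^{-4}\sqrt{\gamma N\log K}\le4\cdot10^{-4}\sqrt{d\log\tau}\le\sqrt\tau$, so we may work on the event of Lemma 6. As long as $s_2$ has not been occupied after Stage 5, (11) and (14) give
$$\widehat\phi_k(s_1)-\widehat\phi_k(s_2)\ge0.05\sqrt d\,\tau^{-7}-\tau^{-8}-\frac{10\rho}{\sqrt K},$$
$$\Lambda\sigma_k(s_2)\le0.01\sqrt d\,\tau^{-7}+\frac{5\Lambda}{\sqrt K}.$$
The first bound exceeds the second. By Lemma 2 and (3), the occupied contender is $s_1$, and $s_2$ remains unmeasured. By induction, every remaining step costs $\tau^{-8}$. Hence $R_K\ge K\tau^{-8}/2\ge K^{1-9\gamma}$.

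*Part (ii).* Take $\gamma=1/50$. Begin with Stage 2. At step $\lceil K/2\rceil$, start a ladder with $\Delta=b\nu/2$ and no tags on group 1. All other steps are plain.

Work on $\mathcal E$. We may assume $R_K\le K^{0.6}$, since otherwise the claim holds. A step $k\ge1$ costs at least $1/\tau$ if some agent is not at a station, or if the step is plain and a raised station is vacant. There are thus at most $2K^{0.62}$ such steps. It follows that each station is measured while raised at least $K/16$ times in Stage 2. Also, the contributions excluded in Lemma 7 total $\widetilde O(K^{0.62})$. So Lemmas 3 and 7 apply.

At a ladder step, $\rho\le3\beta_k$ and $\Delta\le\beta_k\nu/2$. By (11), the D-UCB indices of group 1 are at most $a+20\beta_k/\sqrt K$. Those of one decoy group are at least $a+\beta_k\nu/2-20\beta_k/\sqrt K$. By (8), the latter bound is strictly larger.

If a station of group 1 were occupied, moving its agents to a vacant member of that decoy group would increase the D-UCB objective. Hence group 1 is vacant throughout the ladder, and
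$$R_K\ge\frac{KI\Delta}6=\frac b{12}\sqrt{dIK\log K}\ge\frac b{48}\sqrt{NIK\log K}.\qquad∎$$

## References

[1] B. Du, K. Qian, C. Claudel, and D. Sun. Multi-agent on-line extremum seeking using bandit algorithm. arXiv:2103.11016, 2021.

[2] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems*, 24:2312–2320, 2011.

[3] L. Qin, S. Chen, and X. Zhu. Contextual combinatorial bandit and its application on diversified online recommendation. In *SIAM International Conference on Data Mining*, 2014.

[4] K. Takemura, S. Ito, D. Hatano, H. Sumita, T. Fukunaga, N. Kakimura, and K. Kawarabayashi. Near-optimal regret bounds for contextual combinatorial semi-bandits with linear payoff functions. In *AAAI Conference on Artificial Intelligence*, 2021. arXiv:2101.07957.

[5] Y. Li, Y. Wang, and Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. In *Conference on Learning Theory*, 2019. arXiv:1904.00242.

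[6] A. Ben Yahmed, M. Abeille, D. Janz, and C. Calauzènes. Does LinUCB need valid confidence sets? arXiv:2611.04641, 2026.

[7] T. Lattimore and C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. In *International Conference on Artificial Intelligence and Statistics*, 2017.

[8] T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *The Annals of Statistics*, 10(1):154–166, 1982.

[9] T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. In *Conference on Learning Theory*, PMLR 195:2095–2113, 2023.

[10] F. Chen, J. Qian, A. Rakhlin, and N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. In *Conference on Learning Theory*, PMLR 336:1312–1340, 2026.

[11] N. Hamidi and M. Bayati. On frequentist regret of linear Thompson sampling. arXiv:2006.06790, 2020.

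[12] M.-h. Oh and H. Lee. Linear contextual bandits with quasi-optimism. arXiv:2612.09742, 2026.
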